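\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Local Order of High Performance LTI Distributed Control: Cut Bounds and a Cycle-Based Observer for Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cover-based distributed observers spare an agent from estimating the whole state of a large-scale system, but they do not reveal how few states it needs. We study this number for continuous-time linear time-invariant (LTI) controllers with delay-free, noise-free links. Let $N$ subsystems of dimension $n$ be coupled along a connected undirected graph of maximum degree $\Delta$, and let their agents communicate over any strongly connected digraph. Consider the least number of states per agent with which every stabilizing neighbor-coupled control law with $n$ states per subsystem can be recovered to arbitrary accuracy. We prove that it lies between $n\Phi/(\Delta+1)$ and $O(n\Phi\log^2N)$, where $\Phi$ is a cut ratio of the two graphs. One logarithm disappears for undirected communication, and both disappear if physical neighbors are linked in at least one direction. The upper bound rests on a feedback loop that reverses all links of a directed cycle at once. On a one-way ring it uses $5n$ states per agent, whereas keeping the signals separate requires $(N-1)n$. Finally, the centralized LQG cost with unit weights is attained within a factor $1+\varepsilon$ by $O(n\Phi\log^2N\log(1/\varepsilon))$ states per agent. Here the plant is stabilizable and detectable, and the constant depends only on a bound on the plant matrices and Riccati solutions.
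\end{abstract}

\section{Introduction}\label{sec1}

Distributed observers allow agents with partial measurements to implement control laws that were designed centrally. In the classical constructions each agent reconstructs the entire plant state \cite{ParkMartins,WangMorse}, and this remains true of reduced-order designs \cite{Han} and of recent output-feedback schemes \cite{Zhao}. The local order therefore grows with the size of the plant. Distributed functional observers can be smaller under sufficient conditions on the network \cite{Mitra}. The controller orders needed to remove fixed modes are also understood \cite{Liu}, but they carry no performance guarantee.

Xu, Liu and Shi \cite{Xu} asked how far the local order can be lowered while centralized performance is retained, when the communication network differs from the physical one. They cover the agents by connected sets, so that every agent shares a set with each physical neighbor, and run a high-gain observer in each set. They also point out that the saving depends on how similar the two networks are. Their communication graph is undirected, their benchmark gain is truncated to physical neighbors, and their optimality statement compares covers with other covers. The underlying question is left open: \emph{which property of the two networks determines the least local order among all LTI designs?}

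Two difficulties arise. The first is that a lower bound must allow arbitrary mixing of signals and unbounded gains. The natural tool is the rank of a transfer matrix across a cut \cite{ParkSahai,Goela}, which counts only the signals that must pass from one side to the other.

The second is that on directed graphs such two-sided cuts appear far too weak. For undirected graphs they determine routing congestion within a logarithmic factor \cite{LLR,FHL}. For digraphs with symmetric demands, routing is governed by a different quantity, namely the number of pairs that a small deletion places in different strongly connected components \cite{KPRT,CKRV}. That quantity also limits digital network codes \cite{Kamath}, and on a one-way ring it exceeds the two-sided bound by a factor of order $N$. Missing links can be emulated by oscillatory inputs \cite{MGE}, but the resulting controllers are time-varying.

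We show that two-sided cuts nevertheless give the right answer for LTI control. The physical graph is assumed undirected and connected, with maximum degree $\Delta$. The communication digraph is strongly connected and its links are ideal. There are three contributions.

First, we construct a \emph{cycle-based observer}. With two states per agent, every agent on a directed cycle tracks a scalar signal of its successor while hearing only its predecessor. The gains are polynomial in the length of the cycle.

Second, we bound the least local order $d^*$ needed to recover all neighbor-coupled laws with $n$ states per subsystem:
\[
\frac{n\Phi}{\Delta+1}\le d^*\le c\,n\Phi\log^2N .
\]
Here $\Phi$ is the two-sided cut ratio (\ref{phi}) and $c$ is an absolute constant. For bounded $\Delta$ this determines $d^*$ up to $O(\log^2N)$ for every pair of networks. It does so up to a constant when physical neighbors are linked in at least one direction.

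Third, we remove the truncation. For plants with bounded matrices and Riccati solutions, the dense LQG controller is recovered to accuracy $\varepsilon$ at the price of a further factor $O(\log(1/\varepsilon))$. Spatial decay results \cite{Shin,ZhangLiLi,ZhouMatias} use neighborhoods whose radius is logarithmic in $1/\varepsilon$. On graphs of exponential growth these contain a power of $1/\varepsilon$ subsystems. Those works limit the range of information, whereas we limit the number of states and use fast links.

Section~\ref{sec2} formulates the problem. Section~\ref{sec3} selects the cycles and designs the observer. Section~\ref{sec4} proves the bounds on the controller order. Section~\ref{sec5} gives examples, and Section~\ref{sec6} concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm. For transfer matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $H_2$ and $H_\infty$ norms. A system is \emph{stable} if its state matrix is Hurwitz. The letter $c$ denotes absolute constants that may change between occurrences, $\log$ is the natural logarithm, and $(t)_+=\max\{t,0\}$. For a vector $g$ indexed by arcs and a node set $\cZ$, the sums of $g$ over the arcs leaving and entering $\cZ$ are $g^+(\cZ)$ and $g^-(\cZ)$, and $g(\cZ)=g^+(\cZ)+g^-(\cZ)$. A \emph{circulation} is a vector $g\ge0$ with $g^+(l)=g^-(l)$ at every node $l$. Its \emph{load} is $\max_lg^-(l)$.

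\section{Problem formulation}\label{sec2}

\subsection{Objectives}

Let $\cV=\{1,\ldots,N\}$ with $N\ge2$. The physical graph $\mathcal G_p=(\cV,\mathcal E_p)$ has neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. With $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$, the plant is
\begin{equation}\label{plant}
\dot x_i=\sum_{j\in\bar{\mathcal N}_i}A_{ij}x_j+B_iu_i+w_i,\quad y_i=C_ix_i+v_i,
\end{equation}
where $x_i\in\mathbb R^n$, $w_i$ is a disturbance and $v_i$ is measurement noise. Any block $A_{ij}$ may vanish. The stacked matrices are $A$, $B$, $C$, with $B$ and $C$ block diagonal.

An arc $(j,i)$ of the communication digraph $\mathcal G_c=(\cV,\mathcal E_c)$ means that $i$ hears $j$. Let $\bar{\mathcal C}_i$ consist of $i$ and the agents it hears. A \emph{distributed controller of local order $d$} is any LTI system
\begin{equation}\label{ctrl}
\dot\xi_i=\sum_{j\in\bar{\mathcal C}_i}F_{ij}\xi_j+G_iy_i,\quad u_i=H_i\xi_i,\quad\dim\xi_i\le d.
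\end{equation}
Its matrices may be computed offline from the whole model.

A \emph{reference law of order $q$} is a stabilizing controller that is coupled along the physical graph, without regard to $\mathcal G_c$:
\begin{equation}\label{ref}
\dot z_i=\sum_{j\in\bar{\mathcal N}_i}F^c_{ij}z_j+L_iy_i,\quad u_i=\sum_{j\in\bar{\mathcal N}_i}K_{ij}z_j,
\end{equation}
where $z_i\in\mathbb R^q$. A neighbor feedback gain as in \cite{Xu}, driven by a Luenberger observer with local output injection, has this form with $q=n$.

Let $T$ and $T_c$ be the closed-loop transfer matrices from $(w,v)$ to $(x,u)$ under (\ref{ctrl}) and (\ref{ref}). A reference law is \emph{recoverable with local order $d$} if, for every $\varepsilon>0$, some stabilizing controller (\ref{ctrl}) satisfies
\begin{equation}\label{recover}
\|T-T_c\|_2+\|T-T_c\|_\infty\le\varepsilon .
\end{equation}
We have two objectives.

1) Determine $d^*=d^*(\mathcal G_p,\mathcal G_c,n)$, the least $d$ such that every reference law of order $n$, for every plant (\ref{plant}), is recoverable with local order $d$.

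2) Bound the local order needed to approach the centralized LQG controller. This controller minimizes $J=\|T\|_2^2$ without structural constraints. Its closed loop and cost are denoted by $T^*$ and $J^*$.

Both answers involve one quantity. A \emph{separation} is a pair $(\cS,\cR)$ with $\cS\cup\cR=\cV$ such that no arc of $\mathcal G_c$ leads from $\cS\setminus\cR$ to $\cR\setminus\cS$. Thus all information from $\cS$ to $\cR$ passes through $\cS\cap\cR$. Let $D(\cS,\cR)$ be the number of ordered pairs $(j,i)\in\cS\times\cR$ of physical neighbors. The \emph{cut ratio} is
\begin{equation}\label{phi}
\Phi=\max\frac{D(\cS,\cR)}{|\cS\cap\cR|},
\end{equation}
where the maximum is over separations with $\cS\cap\cR\ne\emptyset$. The separations $(\{j\},\cV)$ show that $\Phi\ge\Delta$.

\subsection{An illustrative example}

In the \emph{one-way ring}, $N\ge3$, the physical neighbors of agent $i$ are $i\pm1$ modulo $N$, and agent $i$ hears only $i-1$. To implement (\ref{ref}), agent $i$ needs $z_{i+1}$, which is $N-1$ links away. If each signal is forwarded separately, every agent stores almost all of them. Covering does not help, since the only strongly connected set with more than one agent is the whole ring.

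On the other hand, if the ring is split into two intervals, at most two signals have to cross in each direction. We will show that this second count reflects the true cost. The design has three steps. We route each physical edge along a path that may run against the arcs, place the arcs used on directed cycles, and reverse those cycles by feedback.

The following assumption holds throughout.

\begin{assum}\label{as1}
$\mathcal G_p$ is simple, undirected and connected. $\mathcal G_c$ is strongly connected and has no self-loops.
\end{assum}

By strong connectivity, a separation with $\cS\cap\cR=\emptyset$ has an empty side. Hence $D(\cS,\cR)\le\Phi|\cS\cap\cR|$ for all separations. We also need some known results.

\begin{lem}\label{known}
The following hold for graphs and pseudometrics on $N$ nodes.

(a) \cite{Bourgain,LLR} For every pseudometric $\mathrm{dist}$ there is a random $\phi\in\mathbb R^N$ such that, for all $i,j$, $|\phi_i-\phi_j|\le\mathrm{dist}(i,j)$ always and $\mathbb E|\phi_i-\phi_j|\ge\mathrm{dist}(i,j)/(c\log N)$.

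(b) \cite{LLR} Consider unit demands between pairs of nodes of an undirected multigraph with edge capacities. Suppose each cut has capacity at least the number of demands it separates. Then all demands can be routed fractionally so that each edge carries at most $c\log N$ times its capacity.

(c) \cite{KargerStein} If every cut of a weighted undirected graph has weight at least $\kappa>0$, then for each integer $k\ge1$ at most $N^{2k}$ cuts have weight at most $k\kappa$.

(d) (Hoffman; see \cite{Schrijver}) Let $0\le f\le\bar f$ be integer vectors on the arcs of a digraph. If $f^-(\cZ)\le\bar f^+(\cZ)$ for all $\cZ$, then an integer circulation lies between $f$ and $\bar f$. In particular, this holds whenever a real circulation does.

(e) (Chernoff) Let $\Xi$ be a sum of independent $[0,1]$-valued variables, and let $\mu=\mathbb E\,\Xi$. Then $\Pr(|\Xi-\mu|>\mu/2)\le2e^{-\mu/12}$, and $\Pr(\Xi\ge t)\le2^{-t}$ for $t\ge6\mu$.
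\end{lem}

\section{Design of the cycle-based distributed observer}\label{sec3}

\subsection{Selecting paths and cycles}

In this subsection, paths and spanning trees are sets of arcs of $\mathcal G_c$ whose directions are ignored. A \emph{cycle routing} consists of a simple path $P_e$ between the ends of each $e\in\mathcal E_p$, together with an integer circulation $g$ such that each arc $\alpha$ lies on at most $g_\alpha$ of the paths. Let $\lambda^*$ be the least load of $g$ over all cycle routings. On the one-way ring, one-arc paths and $g\equiv1$ give $\lambda^*=1$.

We bound $\lambda^*$ by duality. Given a polytope $\mathcal F$ of nonnegative arc vectors, let $\lambda(\mathcal F)$ be the least load of a real circulation $g$ with $g\ge f$ for some $f\in\mathcal F$. This linear program is feasible because every arc lies on a directed cycle. Attach multipliers $\beta_l$ to the load constraints, $p_l$ to flow conservation, and $\rho_\alpha$ to $g\ge f$. Strong duality gives
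\begin{equation}\label{dual}
\lambda(\mathcal F)=\max_{\beta,p}\ \min_{f\in\mathcal F}\ \rho^Tf,
\end{equation}
where the maximum is subject to
\begin{equation}\label{feas}
\beta\ge0,\quad\sum_l\beta_l=1,\quad\rho_{(k,l)}=\beta_l+p_k-p_l\ge0
\end{equation}
for all $(k,l)\in\mathcal E_c$.

The first lemma is a directed form of the threshold argument for vertex cuts \cite{FHL,CKRV}.

\begin{lem}\label{sweep}
Let $\beta\ge0$ and $\sum_l\beta_l=1$. If $h_l-h_k\le\beta_l$ for every arc $(k,l)$, then
\[
\sum_{j\in\cV}\sum_{i\in\mathcal N_j}(h_i-h_j+\beta_j)_+\le\Phi .
\]
In particular, $\sum_{\{i,j\}\in\mathcal E_p}|h_i-h_j|\le\Phi$.
\end{lem}
\begin{IEEEproof}
For real $\tau$ put $\cS_\tau=\{l:h_l-\beta_l\le\tau\}$ and $\cR_\tau=\{l:h_l>\tau\}$. These sets cover $\cV$. If $(k,l)$ is an arc and $k\notin\cR_\tau$, then $h_l-\beta_l\le h_k\le\tau$, so $l\in\cS_\tau$. Thus $(\cS_\tau,\cR_\tau)$ is a separation. Integrate $D(\cS_\tau,\cR_\tau)\le\Phi|\cS_\tau\cap\cR_\tau|$ over $\tau$. The pair $(j,i)$ contributes $(h_i-h_j+\beta_j)_+$ on the left, and node $l$ contributes $\Phi\beta_l$ on the right.
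\end{IEEEproof}

For $\kappa\ge0$, let $\mathcal F_\kappa$ be the convex hull of the vectors $\sum_e\mathbf 1_{P_e}+\kappa\mathbf 1_{\Theta}$. Here $P_e$ is any simple path joining the ends of $e$, $\Theta$ is any spanning tree, and $\mathbf 1$ denotes an indicator vector. The trees make all cuts heavy, which will permit rounding.

\begin{lem}\label{frac}
$\lambda(\mathcal F_\kappa)\le(c\log N+8\kappa)\Phi$.
\end{lem}
\begin{IEEEproof}
Fix $(\beta,p,\rho)$ as in (\ref{feas}). Let $\mathrm{dist}$ be the undirected shortest-path distance for the lengths $\rho$, and let $\mathrm{mst}$ be the least length of a spanning tree. By (\ref{dual}), it suffices to bound $\sum_{\{i,j\}\in\mathcal E_p}\mathrm{dist}(i,j)+\kappa\,\mathrm{mst}$.

Suppose that $|\phi_k-\phi_l|\le\rho_{(k,l)}$ on every arc. Both vectors $h^\pm=p\pm\phi$ then satisfy
\[
h^\pm_l-h^\pm_k\le p_l-p_k+\rho_{(k,l)}=\beta_l .
\]
Since $2\phi=h^+-h^-$, Lemma~\ref{sweep} yields
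\begin{equation}\label{lip}
\sum_{\{i,j\}\in\mathcal E_p}|\phi_i-\phi_j|\le\Phi .
\end{equation}
The potential $p$ has cancelled. Applying (\ref{lip}) to the random vector of Lemma~\ref{known}(a) gives $\sum_{\mathcal E_p}\mathrm{dist}(i,j)\le c\Phi\log N$.

It remains to prove $\mathrm{mst}\le8\Phi$. Choose an integer $t_0$ with $2^{t_0}\ge\max_\alpha\rho_\alpha$. For each integer $t\le t_0$, the arcs of length at most $2^t$ split $\cV$ into $N_t$ undirected components. Give each component at each level an independent uniform sign. Let $\varsigma_{t,l}$ be the sign of the level-$t$ component containing $l$, and put
\[
\phi_l=\tfrac14\sum_{t\le t_0}2^t\varsigma_{t,l}.
\]
The ends of an arc $\alpha$ can be separated only at levels with $2^t<\rho_\alpha$. These powers sum to at most $2\rho_\alpha$, so $\phi$ varies by at most $\rho_\alpha$ along $\alpha$, and (\ref{lip}) applies.

Let $t^*$ be the highest level separating $i$ from $j$, if there is one. Conditioning on the signs at that level and using Jensen's inequality gives
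\[
\mathbb E|\phi_i-\phi_j|\ge\tfrac14\,2^{t^*}=\tfrac18\sum_{t\le t^*}2^t .
\]
Since $\mathcal G_p$ is connected, at least $N_t-1$ physical edges are separated at level $t$. Hence (\ref{lip}) implies $\sum_t2^t(N_t-1)\le8\Phi$. By Kruskal's algorithm, a minimum spanning tree has exactly $N_t-1$ arcs longer than $2^t$. Its length is the integral over $\tau>0$ of the number of its arcs longer than $\tau$. Splitting this integral into the intervals $[2^t,2^{t+1})$ gives $\mathrm{mst}\le\sum_t2^t(N_t-1)$.
\end{IEEEproof}

\begin{thm}\label{load}
Under Assumption~\ref{as1}:

1) $\lambda^*\le c\Phi\log^2N$;

2) $\lambda^*\le c\Phi\log N$ if $\mathcal G_c$ is undirected, that is, if the reverse of every arc is an arc;

3) $\lambda^*\le\lceil\Phi\rceil$ if every two physical neighbors are joined by an arc in at least one direction.
\end{thm}
\begin{IEEEproof}
1) Take $\kappa=192\log N$. Lemma~\ref{frac} gives a real circulation $g$ of load $\lambda_0\le c\Phi\log N$ such that
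\[
g(\cZ)\ge D_p(\cZ)+\kappa\qquad(\emptyset\ne\cZ\ne\cV),
\]
where $D_p(\cZ)$ counts the physical edges leaving $\cZ$. We round $g$ by the method of \cite{GHJS}. Round each $g_\alpha$ independently to an adjacent integer $\hat g_\alpha$ with mean $g_\alpha$. Since $g^+(\cZ)=g(\cZ)/2$, the inequalities
\begin{equation}\label{bal}
\tfrac14g(\cZ)\le\hat g^+(\cZ)\le\tfrac34g(\cZ)
\end{equation}
fail with probability at most $2e^{-g(\cZ)/24}$. By Lemma~\ref{known}(c), at most $2N^{2k+2}$ sets satisfy $k\kappa\le g(\cZ)<(k+1)\kappa$. The probability of any failure is therefore at most
\[
\sum_{k\ge1}4N^{2k+2}N^{-8k}=\frac{4N^{-4}}{1-N^{-6}}<1 .
\]
Fix $\hat g$ satisfying (\ref{bal}) for all $\cZ$. Applying (\ref{bal}) also to complements gives $\hat g^-(\cZ)\le3\hat g^+(\cZ)$. By Lemma~\ref{known}(d), there is an integer circulation $\bar g$ with $\hat g\le\bar g\le3\hat g$. By (\ref{bal}), its load is at most $9\lambda_0/2$, and $2\bar g(\cZ)\ge D_p(\cZ)$ for all $\cZ$.

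Lemma~\ref{known}(b) now provides a distribution on paths for each physical edge, such that the expected number of paths on $\alpha$ is at most $c\,\bar g_\alpha\log N$. Sample the paths independently, as in \cite{RT}. Arcs with $\bar g_\alpha=0$ are never used. For a sufficiently large integer $k_0=O(\log N)$, Lemma~\ref{known}(e) shows that any other given arc carries more than $k_0\bar g_\alpha$ paths with probability at most $N^{-3}$. There are fewer than $N^2$ arcs. Hence some choice of paths forms a cycle routing with the circulation $k_0\bar g$.

2) Take $\kappa=0$ in Lemma~\ref{frac}. The resulting $f\in\mathcal F_0$ is a sum of mean indicator vectors of random paths, one for each physical edge. Sample these paths independently. The expected number that contain a node $l$ is at most $f^+(l)+f^-(l)\le c\Phi\log N$. By Lemma~\ref{known}(e) and $\Phi\ge1$, some choice puts every node on $O(\Phi\log N)$ paths. Let $g$ be the sum, over all paths and all their arcs, of the two-cycles formed by an arc and its reverse. Each path adds at most $2$ to the inflow of each of its nodes.

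3) Let $P_e$ be a single arc joining the ends of $e$, and put $f=\sum_e\mathbf 1_{P_e}$. For any $(\beta,p,\rho)$ satisfying (\ref{feas}), Lemma~\ref{sweep} applies to $h=p$. If $(k,l)$ is a chosen arc, the term $(j,i)=(l,k)$ in that lemma equals $\rho_{(k,l)}$. Hence $\rho^Tf\le\Phi$, and (\ref{dual}) gives a real circulation $g\ge f$ of load at most $\Phi$. Split each node into an entrance and an exit joined by an arc, and give all arcs the upper bound $\lceil\Phi\rceil$. Lemma~\ref{known}(d) then gives an integer circulation above $f$ of load at most $\lceil\Phi\rceil$.
\end{IEEEproof}

Part 2) is essentially the known flow--cut theorem for node capacities \cite{FHL}. Parts 1) and 3) are false for paths that must follow the arcs, as the one-way ring shows. We next explain how a signal can travel against an arc.

\subsection{Cycle-based distributed observer}

Consider a directed cycle $1\to2\to\cdots\to\ell\to1$, with $\ell\ge2$ and indices taken modulo $\ell$. Agent $k$ holds a scalar signal $r_k$ and runs
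\begin{equation}\label{rev}
\begin{aligned}
\dot a_k&=\gamma(\sigma_ka_{k-1}-a_k+b_k),\\
\dot b_k&=\sigma_k(a_{k-1}-r_k),
\end{aligned}
\end{equation}
where $\sigma_1=-1$ and $\sigma_k=1$ otherwise. Each agent integrates the error in its predecessor's estimate of its own signal. The correction reaches that predecessor by going around the cycle, superposed with all other corrections.

\begin{lem}\label{reverser}
If $\gamma\ge\ell^4$, then (\ref{rev}) is stable. With $\bar r=col\{r_2,\ldots,r_\ell,r_1\}$, the transfer matrix from $r$ to $a-\bar r$ has norm at most $6\ell|\omega|$ at $s=\ii\omega$.
\end{lem}
\begin{IEEEproof}
Define $U$ by $(Ua)_k=\sigma_ka_{k-1}$. This matrix is orthogonal and $U^\ell=-I$. Consequently
\[
W=(I-U)^{-1}=\tfrac12\sum_{k=0}^{\ell-1}U^k,\qquad\|W\|\le\ell/2 .
\]
Moreover, $W^T=(I-U^{-1})^{-1}=-UW=I-W$. Thus $W+W^T=I$, which is the classical skew-symmetry of the Cayley transform.

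Use the coordinates $\tilde b=b-(I-U)\bar r$ and $\psi=(I-U)a-b$. Then $a-\bar r=W(\tilde b+\psi)$. Since $\dot a=-\gamma\psi$ and $\dot b=U(a-\bar r)$,
\begin{align*}
\dot{\tilde b}&=-W^T(\tilde b+\psi)-(I-U)\dot{\bar r},\\
\dot\psi&=-\gamma(I-U)\psi+W^T(\tilde b+\psi).
\end{align*}
Note that $2\psi^T(I-U)\psi=\|(I-U)\psi\|^2\ge4\|\psi\|^2/\ell^2$. For $V=\|\tilde b\|^2+\|\psi\|^2$ we obtain
\begin{align*}
\dot V={}&-\|\tilde b\|^2+\|\psi\|^2-\gamma\|(I-U)\psi\|^2\\
&+2\psi^T(W^T-W)\tilde b-2\tilde b^T(I-U)\dot{\bar r}\\
\le{}&-\tfrac12\|\tilde b\|^2-\Big(\frac{4\gamma}{\ell^2}-1-2\ell^2\Big)\|\psi\|^2+4\|\tilde b\|\|\dot r\|\\
\le{}&-\tfrac12V+4\sqrt V\,\|\dot r\|,
\end{align*}
where we used $2\ell\|\psi\|\|\tilde b\|\le\frac12\|\tilde b\|^2+2\ell^2\|\psi\|^2$. Setting $r=0$ proves stability. Integrating from $V(0)=0$ shows that the $L_2$ gain from $\dot r$ to $\sqrt V$ is at most $8$. Finally, $\|a-\bar r\|\le\ell\sqrt{V/2}$, so the gain from $\dot r$ to $a-\bar r$ is at most $4\sqrt2\,\ell<6\ell$.
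\end{IEEEproof}

Suppose now that each agent $j$ holds and transmits a signal $z_j\in\mathbb R^q$. A \emph{neighbor observer} is an LTI system
\begin{equation}\label{nobs}
\dot\xi_i=\sum_{j\in\bar{\mathcal C}_i}(F_{ij}\xi_j+G_{ij}z_j),\quad\hat z_{ij}=H_{ij}\xi_i\ \ (j\in\mathcal N_i).
\end{equation}
We build one from a cycle routing of load $\lambda$ and a parameter $\theta>0$.

\textbf{Step 1:} Decompose $g$ into simple directed cycles, with repetition. On each cycle run $q$ copies of (\ref{rev}) with $\gamma=N^4$, multiplying the right-hand sides by $12N^2\theta$.

\textbf{Step 2:} For each arc $\alpha$, assign distinct cycles through $\alpha$ to the paths that use $\alpha$. This is possible because $g_\alpha$ cycles pass through it.

\textbf{Step 3:} Treat each path once in each direction. For the direction $j=i_0,i_1,\ldots,i_m=i$, put $\eta_0=z_j$ and give agent $i_k$, $k\ge1$, the relay
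\begin{equation}\label{relay}
\dot\eta_k=\theta(\hat\eta_{k-1}-\eta_k).
\end{equation}
If the arc of the path points from $i_{k-1}$ to $i_k$, set $\hat\eta_{k-1}=\eta_{k-1}$. Otherwise, $i_{k-1}$ is the successor of $i_k$ on the assigned cycle. It then uses $\eta_{k-1}$ as its input $r$ on that cycle, and $\hat\eta_{k-1}$ is the state $a$ of agent $i_k$ on that cycle. Unassigned cycle inputs are zero. The estimate is $\hat z_{ij}=\eta_m$.

\begin{thm}\label{obs}
The observer of Steps 1--3 has the form (\ref{nobs}), uses at most $4q\lambda$ states per agent, and is stable for every $\theta>0$. Its transfer matrix from $z$ to $col\{\hat z_{ij}-z_j\}$ has norm at most $2N^2|\omega|/\theta$ at $s=\ii\omega$.
\end{thm}
\begin{IEEEproof}
Every equation involves only variables of the agent itself and of agents it hears. Agent $l$ lies on $g^-(l)\le\lambda$ cycles, which require at most $2q\lambda$ states. It has one relay for each pair consisting of a path and an arc of that path incident with $l$. There are at most $g^+(l)+g^-(l)\le2\lambda$ such pairs. This proves the count.

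The parameter $\theta$ only rescales time, so let $\theta=1$. Stacking all relays gives
\[
\dot\eta=-\eta+\Sigma\eta+Ez+\delta .
\]
Here $E$ feeds the first relay of each chain, and $\Sigma$ shifts along the chains, so that $\|\Sigma\|\le1$ and $\Sigma^N=0$. The vector $\delta$ collects the errors $\hat\eta_{k-1}-\eta_{k-1}$. Distinct reversed hops use distinct cycle inputs and outputs. By Lemma~\ref{reverser}, therefore, $\delta=\Omega(s)(\Sigma\eta+Ez)$ for a stable system $\Omega$ with
\[
\|\Omega(\ii\omega)\|\le\frac{6N|\omega|}{12N^2}=\frac{|\omega|}{2N}.
\]
The resolvent $R(s)=((s+1)I-\Sigma)^{-1}=\sum_{k<N}\Sigma^k/(s+1)^{k+1}$ satisfies $\|R\|_\infty\le N$ and $\|sR\|_\infty\le N$. Hence $\|R\Omega\|_\infty\le1/2$, and the small-gain theorem proves stability.

Let $\eta^*=(I-\Sigma)^{-1}Ez$. In this vector every relay equals the signal at the start of its chain. The error $\tilde\eta=\eta-\eta^*$ obeys
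\[
\tilde\eta=R\,\Omega\,(\Sigma\tilde\eta+\eta^*)-sR\,\eta^* .
\]
At $s=\ii\omega$ this gives $\|\tilde\eta\|\le\frac12\|\tilde\eta\|+(\frac12+N)|\omega|\|\eta^*\|$. Each $z_j$ occurs at most $(N-1)^2$ times in $\eta^*$. Thus $\|\tilde\eta\|\le(2N+1)(N-1)|\omega|\|z\|\le2N^2|\omega|\|z\|$.
\end{IEEEproof}

At nonzero frequencies an estimate may contain small contributions from other signals. This feature is essential. Call (\ref{nobs}) \emph{crosstalk-free} if each $\hat z_{ij}$ depends on $z_j$ alone, through a transfer matrix whose determinant is not identically zero. Every design that forwards separate copies of the signals is crosstalk-free.

\begin{prop}\label{free}
On the one-way ring, every crosstalk-free neighbor observer has an agent with at least $(N-2)q$ states in addition to $z_i$. The observer of Theorem~\ref{obs} needs only $4q$.
\end{prop}
\begin{IEEEproof}
Consider the transfer matrix from $z_2,\ldots,z_{N-1}$ to $\hat z_{12},\ldots,\hat z_{N-2,N-1}$ at a generic $s$. It is block diagonal and invertible. Replacing $F_{1N}$ by zero changes it by a matrix of rank at most $\dim\xi_N$, by the resolvent identity. After this replacement, each of these inputs $z_j$ affects only agents $i\ge j$, so the transfer matrix is strictly block lower triangular. The difference is block triangular with invertible diagonal blocks and has rank $(N-2)q$. The second claim follows from $\lambda^*=1$.
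\end{IEEEproof}

\begin{rem}
The observer does not depend on the plant. Its gains are at most $12N^6\theta$, a bound we have not optimized. It does not contradict the capacity bounds of \cite{Kamath}, because the cycles run much faster than the signals they carry. The saving is in states and simultaneous analog channels, and no saving in bit rate is claimed.
\end{rem}

\section{Distributed control laws of nearly least order}\label{sec4}

\subsection{Distributed control law and closed-loop performance}

To implement (\ref{ref}), agent $i$ stores $z_i$ and replaces each $z_j$, $j\in\mathcal N_i$, by its estimate from Theorem~\ref{obs}:
\begin{equation}\label{law}
\begin{aligned}
\dot z_i&=F^c_{ii}z_i+\sum_{j\in\mathcal N_i}F^c_{ij}\hat z_{ij}+L_iy_i,\\
u_i&=K_{ii}z_i+\sum_{j\in\mathcal N_i}K_{ij}\hat z_{ij}.
\end{aligned}
\end{equation}
The analysis uses a frequency-domain version of the usual singular perturbation argument \cite{KKO}.

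\begin{lem}\label{fast}
Let $[P_{jk}]_{j,k=1}^2$ be a stable system whose second input is $\delta$ and whose second output is $r$. Suppose that $P_{22}$ and at least one of $P_{12},P_{21}$ are strictly proper. Let $\Gamma$ be a stable system, and close the loop by $\delta=(\Gamma(s/\theta)-\Gamma(0))r$. The loop is stable for large $\theta$. The difference between its transfer matrix and $P_{11}$ tends to zero in $H_2$ and $H_\infty$ as $\theta\to\infty$.
\end{lem}
\begin{IEEEproof}
Put $\Gamma_\theta(s)=\Gamma(s/\theta)-\Gamma(0)$. On the imaginary axis its norm is $O(\min\{1,|\omega|/\theta\})$. A strictly proper stable matrix has norm $O(1/(1+|\omega|))$. The product of these bounds has supremum $O(1/\theta)$ and $L_2$ norm $O(\theta^{-1/2})$. Hence $\|P_{22}\Gamma_\theta\|_\infty\to0$, which gives stability. The difference in question is $P_{12}\Gamma_\theta(I-P_{22}\Gamma_\theta)^{-1}P_{21}$. For large $\theta$, its norm at each frequency is at most a constant times the same product.
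\end{IEEEproof}

\begin{thm}\label{emul}
Under Assumption~\ref{as1}, every reference law of order $q$ is recoverable with local order $q(1+4\lambda^*)$.
\end{thm}
\begin{IEEEproof}
Use a cycle routing of load $\lambda^*$. The law (\ref{law}) and the observer together have the form (\ref{ctrl}), with the stated order. Write $\hat z_{ij}=z_j+\delta_{ij}$. The closed loop is then the stable reference loop with the additional input $\delta$ and output $r=z$. Since $z$ is a state, $P_{21}$ and $P_{22}$ are strictly proper. Let $\Gamma$ be the observer for $\theta=1$. Theorem~\ref{obs} shows that $\Gamma(0)z$ lists the exact neighbor signals. Hence $\delta=(\Gamma(s/\theta)-\Gamma(0))z$, and Lemma~\ref{fast} applies.
\end{IEEEproof}

\begin{rem}
Condition (\ref{recover}) implies uniform recovery of trajectories, the criterion used in \cite{Xu}. Start both loops from $x(0)=x_0$, with zero controller states and $w=v=0$. The differences $\tilde x$ and $\tilde u$ have $L_2$ norms at most $\varepsilon\|x_0\|$, and $\dot{\tilde x}=A\tilde x+B\tilde u$. Integrating $2\tilde x^T\dot{\tilde x}$ gives $\|\tilde x(t)\|^2\le2(\|A\|+\|B\|)\varepsilon^2\|x_0\|^2$ for all $t\ge0$.
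\end{rem}

\subsection{The least local order}

The next bound applies to all controllers (\ref{ctrl}), whether or not they contain an observer and however large their gains are.

\begin{thm}\label{lower}
For every $n$ and every pair of networks satisfying Assumption~\ref{as1}, there is a stable plant (\ref{plant}) with $B=C=I$ and $\|A\|\le3$ whose centralized LQG controller is a reference law of order $n$. For this plant, every stabilizing distributed controller of local order $d<n\Phi/(\Delta+1)$ satisfies
\[
\min\{\|T-T^*\|_2,\ \|T-T^*\|_\infty\}>1/200 .
\]
\end{thm}
\begin{IEEEproof}
Let $(\cS,\cR)$ attain (\ref{phi}). By Vizing's theorem \cite{Schrijver}, $\mathcal E_p$ is a union of $\Delta+1$ matchings. One of them accounts for $D_0\ge D(\cS,\cR)/(\Delta+1)$ of the ordered pairs in $\cS\times\cR$. Hence $nD_0>d|\cS\cap\cR|$. Let $\Pi$ be the adjacency matrix of this matching, and put $A=(\Pi-2I)\otimes I_n$.

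Both LQG Riccati equations have the stabilizing solution $X=A+(A^2+I)^{1/2}$. The optimal controller \cite{ZDG} is
\[
\cK^*(s)=-X^2(sI-A+2X)^{-1}.
\]
It has the form (\ref{ref}) with $F^c=A-2X$, $L_i=I$ and $K=-X^2$, because these matrices couple only matched agents. On a matched pair, $\cK^*(s)$ equals
\[
\frac12\begin{bmatrix}k_1+k_2&k_1-k_2\\k_1-k_2&k_1+k_2\end{bmatrix}\otimes I_n,
\]
where
\[
k_1=-\frac{(\sqrt2-1)^2}{s+2\sqrt2-1},\qquad k_2=-\frac{(\sqrt{10}-3)^2}{s+2\sqrt{10}-3}.
\]

Fix a stabilizing controller (\ref{ctrl}) of local order $d$, with transfer matrix $\cK$. Choose a real $s\ge1$ that is not an eigenvalue of $F$ and is so close to $1$ that $0.06<|k_1|<0.061$ and $0.006<|k_2|<0.007$. Consider the submatrix $\cK^*_{\cR\cS}(s)$ with outputs in $\cR$ and inputs in $\cS$. It is a direct sum over matched pairs and unmatched agents. A matched pair counted once in $D_0$ contributes a block containing $\frac12(k_1-k_2)I_n$. A pair counted twice lies in $\cS\cap\cR$ and contributes its full block. So at least $nD_0$ singular values of $\cK^*_{\cR\cS}(s)$ exceed $0.006$.

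In contrast,
\begin{equation}\label{rank}
\operatorname{rank}\cK_{\cR\cS}(s)\le d|\cS\cap\cR| .
\end{equation}
To see this, let $(sI-F)\xi=Gy$ with $y$ supported on $\cS$. The equations belonging to agents in $\cR\setminus\cS$ are homogeneous and involve only the states $\xi_\cR$ of agents in $\cR$. They are linearly independent because $sI-F$ is invertible. They therefore confine $\xi_\cR$ to a subspace of dimension $\sum_{l\in\cS\cap\cR}\dim\xi_l$, which proves (\ref{rank}). It follows that $\|\cK(s)-\cK^*(s)\|>0.006$.

Let $P=(sI-A)^{-1}$, so that $\|P\|\le1/2$. The block of $T$ from $v$ to $u$ is $Q=\cK(I-P\cK)^{-1}$. The corresponding block of $T^*$ satisfies $\|Q^*(s)\|<0.1$. Suppose that either norm of $T-T^*$ is at most $1/200$. Then $\|Q(s)-Q^*(s)\|\le1/200$, by the maximum principle for $H_\infty$ or by the Cauchy--Schwarz inequality for $H_2$. The identity
\[
\cK-\cK^*=(I+QP)^{-1}(Q-Q^*)(I+PQ^*)^{-1}
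\]
now gives $\|\cK(s)-\cK^*(s)\|\le0.94^{-2}/200<0.006$, a contradiction.
\end{IEEEproof}

We can now state the main result.

\begin{thm}\label{main}
Under Assumption~\ref{as1}, for every $n\ge1$,
\[
\frac{n\Phi}{\Delta+1}\le d^*\le n(1+4\lambda^*)\le c\,n\Phi\log^2N .
\]
If $\mathcal G_c$ is undirected, then $d^*\le c\,n\Phi\log N$. If every two physical neighbors are joined by an arc in at least one direction, then $d^*\le n(1+4\lceil\Phi\rceil)$.
\end{thm}
\begin{IEEEproof}
The lower bound is Theorem~\ref{lower}. The upper bounds follow from Theorem~\ref{emul} with $q=n$, Theorem~\ref{load}, and $\Phi\ge1$.
\end{IEEEproof}

\begin{rem}
If $\mathcal G_c$ is undirected, every relay (\ref{relay}) can read its input directly and the cycles can be dropped. Forwarding separate copies along well-chosen paths is then within $O(\Delta\log N)$ of the best LTI design. This supports the approach of \cite{Xu} in its own setting. By Proposition~\ref{free}, forwarding can lose a factor of order $N$ on digraphs.
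\end{rem}

\subsection{Recovery of the centralized optimum}

In general the LQG gains are dense, so the optimal controller is not a reference law of order $n$. We approximate it by one of logarithmic order.

\begin{assum}\label{as2}
The pair $(A,B)$ is stabilizable and $(C,A)$ is detectable. A number $\Lambda\ge1$ bounds the norms of $A$, $B$, $C$ and of the stabilizing solutions $X,Y$ of
\begin{align*}
A^TX+XA-XBB^TX+I&=0,\\
AY+YA^T-YC^TCY+I&=0 .
\end{align*}
\end{assum}

No subsystem needs to be observable by itself. Below, $c_\Lambda>0$ and $\varrho\in(0,1)$ denote constants that depend only on $\Lambda$. Testing either Riccati equation on a unit eigenvector of its solution, with eigenvalue $\sigma>0$, gives $1\le2\Lambda\sigma+\Lambda^2\sigma^2$. Hence
\begin{equation}\label{cond}
\tfrac1{3\Lambda}I\preceq X,Y\preceq\Lambda I .
\end{equation}
The next lemma uses the classical dichotomy of the Hamiltonian matrix to apply $X$ to a vector.

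\begin{lem}\label{ric}
Under Assumption~\ref{as2}, for every integer $m\ge c_\Lambda$ there is a stable, strictly proper system with $4n(m+1)$ states per agent and static gain $X_m$, where $\|X_m-X\|\le c_\Lambda\varrho^m$. Its state matrix couples only physical neighbors, and its input and output matrices are block diagonal. The same holds for $Y$.
\end{lem}
\begin{IEEEproof}
Let $A_c=A-BB^TX$ and $\tau=1/(2\Lambda(\Lambda+\Lambda^3)^2)$. From $A_c^TX+XA_c=-I-XBB^TX$ we get
\begin{align*}
(I+\tau A_c)^TX(I+\tau A_c)&\preceq(1-\tfrac{\tau}{2\Lambda})X,\\
(I-\tau A_c)^TX(I-\tau A_c)&\succeq(1+\tfrac{\tau}{\Lambda})X .
\end{align*}
By (\ref{cond}), both $(I+\tau A_c)^m$ and $(I-\tau A_c)^{-m}$ have norm at most $c_\Lambda\varrho^m$.

For $r\in\mathbb R^{nN}$, consider the boundary value problem
\begin{equation}\label{bvp}
\begin{aligned}
\chi_{k+1}&=\chi_k+\tau(A\chi_k-BB^T\pi_k),&\chi_0&=r,\\
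\pi_{k+1}&=\pi_k-\tau(\chi_k+A^T\pi_k),&\pi_m&=0,
\end{aligned}
\end{equation}
where $0\le k<m$. Let $Z\succeq0$ solve $A_cZ+ZA_c^T=-BB^T$. Then $Z_1=X^{-1}-Z$ solves $A_cZ_1+Z_1A_c^T=-X^{-2}$, so $Z_1\succ0$ and $\|Z\|\le3\Lambda$. Testing the last equation on an eigenvector of $Z_1$ gives $\|Z_1^{-1}\|\le2\Lambda^2\|A_c\|$.

In the variables $\nu_k=\pi_k-X\chi_k$ and $\tilde\chi_k=\chi_k+Z\nu_k$, the recursion becomes
\[
\tilde\chi_{k+1}=(I+\tau A_c)\tilde\chi_k,\qquad\nu_{k+1}=(I-\tau A_c^T)\nu_k .
\]
Since $X^{-1}\pi_k=\tilde\chi_k+Z_1\nu_k$, the terminal condition is equivalent to $\nu_0=-E_m\tilde\chi_0$, where
\[
E_m=(I-\tau A_c^T)^{-m}Z_1^{-1}(I+\tau A_c)^m
\]
has norm at most $c_\Lambda\varrho^m$. The initial condition then reads $(I+ZE_m)\tilde\chi_0=r$. For $m\ge c_\Lambda$ we have $\|ZE_m\|\le1/2$. Thus (\ref{bvp}) has a unique solution, and $\pi_0=X_mr$ with
\[
X_m=X-E_m(I+ZE_m)^{-1}.
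\]

Write (\ref{bvp}) as a square system $M\zeta=M_0r$, grouping unknowns and equations by agent. The matrix $M$ is invertible and $M_0$ is block diagonal. Since $\mathcal G_p$ is undirected, both $M$ and $M^T$ couple only physical neighbors. Take the saddle-point dynamics
\[
\dot\zeta=-M^T\zeta',\qquad\dot\zeta'=M\zeta-\zeta'-M_0r,
\]
with the component $\pi_0$ of $\zeta$ as output. Its poles solve $s^2+s+\sigma^2=0$, where $\sigma>0$ ranges over the singular values of $M$, so it is stable. Its equilibrium solves (\ref{bvp}). For $Y$, replace $(A,B)$ by $(A^T,C^T)$.
\end{IEEEproof}

\begin{thm}\label{lqg}
Under Assumptions~\ref{as1} and \ref{as2}, for every $\varepsilon\in(0,1/2]$ there is a stabilizing distributed controller with
\[
J\le(1+\varepsilon)J^*,\qquad\|T-T^*\|_\infty\le\varepsilon,
\]
whose local order is at most $c_\Lambda n\lambda^*\log(1/\varepsilon)$. In particular, local order $c_\Lambda n\Phi\log^2N\log(1/\varepsilon)$ suffices.
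\end{thm}
\begin{IEEEproof}
Consider first the controller
\begin{equation}\label{approx}
\dot{\hat x}=A\hat x+Bu+Y_mC^T(y-C\hat x),\quad u=-B^TX_m\hat x,
\end{equation}
with closed loop $T_m$. With $X,Y$ in place of $X_m,Y_m$, this is the LQG controller. In the coordinates $(x,x-\hat x)$, the optimal closed-loop matrix is block triangular, with diagonal blocks $A_c$ and $A-YC^TC$. The Riccati equations give Lyapunov inequalities for these blocks. By (\ref{cond}), the closed-loop resolvent therefore has norm at most $c_\Lambda/(1+|\omega|)$ on the imaginary axis.

Passing to $X_m,Y_m$ changes the closed-loop state, input and output matrices by at most $c_\Lambda\varrho^m$. For $m\ge c_\Lambda$, the small-gain theorem and the resolvent identity show that the loop remains stable and
\[
\|T_m(\ii\omega)-T^*(\ii\omega)\|\le c_\Lambda\varrho^m/(1+|\omega|).
\]
This difference has rank at most $4nN$. Also, $J^*$ is at least the optimal state-feedback cost $\operatorname{tr}X\ge nN/(3\Lambda)$. Hence $\|T_m-T^*\|_2\le c_\Lambda\varrho^m\sqrt{J^*}$. Choose $m\le c_\Lambda\log(1/\varepsilon)$ such that
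\[
\|T_m-T^*\|_\infty\le\varepsilon/2,\qquad\|T_m-T^*\|_2\le\varepsilon\sqrt{J^*}/6 .
\]

Replace the gain $X_m$ in (\ref{approx}) by a fast copy of the system of Lemma~\ref{ric}. Lemma~\ref{fast} applies, since the input $\hat x$ of this gain is a state, which makes $P_{21}$ and $P_{22}$ strictly proper. Then replace $Y_m$ in the same way. Lemma~\ref{fast} applies again, since the output of this gain enters only $\dot{\hat x}$, which makes $P_{12}$ and $P_{22}$ strictly proper. The result is a reference law of order $q=n(8m+9)$. Implement it by Theorem~\ref{emul}.

Each of these three steps preserves stability and changes the closed loop arbitrarily little in both norms. We can thus arrange $\|T-T^*\|_\infty\le\varepsilon$ and $\|T-T^*\|_2\le\varepsilon\sqrt{J^*}/3$. Then $J\le(1+\varepsilon/3)^2J^*\le(1+\varepsilon)J^*$. The local order is $n(8m+9)(1+4\lambda^*)$.
\end{IEEEproof}

\begin{rem}
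The plant of Theorem~\ref{lower} satisfies Assumption~\ref{as2} with $\Lambda=3$. For bounded $\Delta$ and fixed $\varepsilon\le1/200$, the factor $n\Phi$ is therefore necessary for the guarantee of Theorem~\ref{lqg}, on every pair of networks. We do not claim that the factor $\log(1/\varepsilon)$ is necessary.
\end{rem}

\section{Examples}\label{sec5}

\subsection{One-way communication}

Suppose that every node of $\mathcal G_c$ has equal in-degree and out-degree, at most $k$, and that physical neighbors are joined by an arc in some direction. One-arc paths and $g\equiv1$ form a cycle routing, so $d^*\le(1+4k)n$. The one-way ring needs at most $5n$ states per agent. With any crosstalk-free observer, (\ref{law}) needs at least $(N-1)n$, counting $z_i$. A toroidal grid whose links point only east and north needs at most $9n$.

On both networks, Theorem~\ref{lqg} gives cost at most $(1+\varepsilon)J^*$ with $c_\Lambda n\log(1/\varepsilon)$ states per agent, independently of $N$. When the two networks coincide, $c_\Lambda n\Delta\log(1/\varepsilon)$ states suffice on every graph, including expanders.

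\subsection{Network similarity}

The index $S_{pc}=2|\mathcal E_c\cap\mathcal E_p|/(|\mathcal E_c|+|\mathcal E_p|)$ is used in \cite{Xu} to describe the agreement of two undirected networks. Two examples show that it does not determine $d^*$.

First let $N\ge5$ be odd. Let agent $i$ communicate with $i\pm1$ and be physically coupled to $i\pm2$, modulo $N$. Then $S_{pc}=0$. The paths $i,i+1,i+2$, with $g=2$ on all clockwise arcs, give $d^*\le9n$.

Next let $\mathcal G_p$ be the $k\times2k$ grid with $k\ge3$. Obtain $\mathcal G_c$ by deleting all but one of the $k$ edges between its two square halves. Then $S_{pc}\to1$ as $k\to\infty$. Take for $\cS$ the left half, and for $\cR$ the right half together with the left end of the remaining edge. This separation gives $\Phi\ge k$, so $d^*\ge\frac n5\sqrt{N/2}$.

\section{Conclusions}\label{sec6}

For connected undirected physical networks of bounded degree, one cut ratio determines the local order that LTI control needs for performance recovery, up to a factor $O(\log^2N)$, on every strongly connected communication digraph. The reason is that feedback reverses a whole directed cycle at a constant cost per agent. Under uniform bounds on the plant and its Riccati solutions, a further factor logarithmic in the accuracy suffices to approach the centralized LQG optimum.

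Whether the factors $\log N$ can be removed in general remains open. The constructions rely on high gains and ideal links, and the lower bounds do not cover time-varying or nonlinear controllers.

\end{document}
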